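# A SHORT PROOF OF THE COLLINS–WIENS MINIMAX THEOREMS FOR LÉVY NEIGHBOURHOODS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Collins and Wiens found the distribution $F_0$ of least Fisher information in a Lévy neighbourhood $\mathcal P_{\varepsilon,\delta}(G)$ of a smooth symmetric distribution $G$. They showed that the R-estimator efficient at $F_0$ has Huber's minimax property and that the efficient L-estimator does not. We give shorter, self-contained proofs of these results.

With $\xi$ the score function of $G$, the proofs cover all $\varepsilon<\frac12$ and all $\delta$, not both zero, when $\xi(0^+)\ge0$ and $2\xi'-\xi^2$ is strictly decreasing on $(0,\infty)$. They cover all $\delta$, and all $\varepsilon<\frac12$ beyond an explicit bound, when $\xi>0$ on $(0,\infty)$ and $x\xi(x)\ge1$ for large $x$. One scalar equation produces $F_0$. One inequality shows both that $F_0$ is least informative and that the R-estimator is minimax. The result for L-estimators follows from the parallelogram law.

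*Key words and phrases.* Robust estimation, Lévy neighbourhood, Fisher information, rank estimators, linear combinations of order statistics.

## 1. INTRODUCTION AND SUMMARY

Suppose that a location parameter $\theta$ is to be estimated from independent observations distributed as $F(x-\theta)$, where all that is known of $F$ is that it belongs to

$$\mathcal P=\mathcal P_{\varepsilon,\delta}(G)=\{F:\ G(x-\delta)-\varepsilon\le F(x)\le G(x+\delta)+\varepsilon\ \text{ for all }x\}.$$

Members of $\mathcal P$ may put mass at $\pm\infty$. We take $0\le\varepsilon<\frac12$ and $\delta\ge0$, and exclude $\varepsilon=\delta=0$, where $\mathcal P=\{G\}$. The Fisher information $I(F)$ is $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise. In the theory of Huber (1964) one finds the $F_0\in\mathcal P$ minimizing $I$. An estimator efficient at $F_0$ has the *minimax property* if its asymptotic variance is at most $1/I(F_0)$ throughout $\mathcal P$.

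For Kolmogorov neighbourhoods ($\delta=0$) of the normal law, $F_0$ was found by Huber (1964) and by Sacks and Ylvisaker (1972). The latter also showed that L-estimation can fail to be minimax there, and Collins (1983) showed that R-estimation is minimax. Wiens (1986) found $F_0$ for other $G$. Collins and Wiens (1987, 1989), cited below as CW with the numbering of the 1987 report, treated Lévy neighbourhoods. Their Theorems 1 and 2 describe $F_0$, and their Theorems 3 and 4 deal with R- and L-estimators. We reprove all four.

Section 2 constructs $F_0$. Both forms of the solution come from one application of the intermediate value theorem. Optimality comes from a lower bound on the efficacy of the rank score (Lemma 2), which replaces the verification of Huber's variational condition. The same bound makes the constants unique, and uniqueness yields the boundary between the two forms. No implicit function has to be differentiated, and no result on the case $\delta=0$ is used.

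In Section 3 the R-estimator theorem is then immediate. For L-estimators it is enough to perturb the quantile function of $F_0$ in two opposite directions.

Several ingredients are borrowed. The form of $F_0$ is that of CW and their predecessors. The map $F_0^{-1}\circ F$ and the monotone weight $\psi_0'f_0$ in Lemma 2 come from the R-estimator proofs of Collins (1983) and CW. The first step in the proof of Theorem 1 condenses the sign-change argument of CW by means of Sturm's Wronskian. Also related are Scholz's (1974) comparison of efficient R- and L-estimators, and Wiens (1990), which gives a sufficient condition for R-estimation, and a necessary one for L-estimation, to be minimax. The last paper is cited from memory, and no priority over it is claimed for the arguments concerning R- and L-estimators.

## 2. MINIMUM INFORMATION DISTRIBUTIONS

The standing assumption is:

**A)** $G$ is a proper distribution, symmetric about $0$, with a positive, absolutely continuous density $g$. The score $\xi=-g'/g$ is twice continuously differentiable away from $0$.

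Theorems 1 and 2 use, respectively:

**B)** $\Lambda=2\xi'-\xi^2$ is strictly decreasing on $(0,\infty)$, and $\xi(0^+)\ge0$.

**C′)** $\xi>0$ on $(0,\infty)$, and there is $\bar A>0$ with $x\xi(x)\ge1$ for $x\ge\bar A$.

Assumptions A) and B) are those of CW. Their assumption C) requires, among other things, that $\xi$ be positive and $x\xi(x)$ increasing on $(0,\infty)$. This implies C′), since otherwise $(xg)'=g(1-x\xi)\ge0$ on $(0,\infty)$ and $g$ is not integrable.

Write $\bar G=1-G$ and

$$H(x)=G(x-\delta)-\varepsilon,\qquad h=H',\qquad r=\frac{g}{\bar G+\varepsilon},\qquad \rho=\frac g\xi-\bar G .$$

Where $\xi>0$,

$$r'=r(r-\xi),\qquad\text{and } r-\xi\text{ has the sign of }\rho-\varepsilon. \tag{2.1}$$

**LEMMA 1.** *Assume B). On $(0,\infty)$, $\xi'g$ is positive and strictly decreasing, $\xi$ is positive and increasing, and $\rho$ decreases strictly to $\rho(\infty)=0$. Also $I(G)<\infty$.*

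*Proof.* Since $(\xi'g)'=g\Lambda'/2$, the function $\xi'g$ is strictly decreasing. If it were not positive, then eventually $\xi'\le-c/g\le-c(2-g)$ for some $c>0$. Then $\xi\to-\infty$ and $g$ would eventually increase, which is impossible. So $\xi'>0$, $\xi>0$, $\rho'=-g\xi'/\xi^2<0$ and $\rho\to0$. Finally, $\xi^2g=\Lambda g-2(\xi g)'$ gives $\int_1^\infty\xi^2g\le|\Lambda(1)|+2\xi(1)g(1)$. ∎

Consider constants $\delta<a\le b\le\infty$, $0<\lambda_1<\pi/a$ and $\lambda_2>0$, with $\lambda_2$ absent if $b=\infty$. Put $A=a-\delta$ and $B=b-\delta$. Let $f_0$ be even, with

$$f_0(x)=\begin{cases}g(A)\cos^2(\lambda_1x/2)\big/\cos^2(\lambda_1a/2),&0\le x\le a,\\ g(x-\delta),&a\le x\le b,\\ g(B)e^{-\lambda_2(x-b)},&x\ge b.\end{cases} \tag{2.2}$$

Let $F_0(x)=\frac12+\int_0^xf_0$. The score $\psi_0=-f_0'/f_0$ equals $\lambda_1\tan(\lambda_1x/2)$, $\xi(x-\delta)$ and $\lambda_2$ on the three pieces. Call the constants a *solution* if

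(i) $F_0(a)=H(a)$;  (ii) $F_0(\infty)=1$;  (iii) $\psi_0$ is continuous;  (iv) $\psi_0(a)\le\xi(A)$.

Condition (i) makes $F_0=H$ on $[a,b]$. Given (i), condition (ii) says that $\lambda_2=r(B)$, or that $\varepsilon=0$ if $b=\infty$. A solution is therefore of one of two kinds:

$$a=b,\quad\psi_0(a)=r(A)\le\xi(A);\qquad\text{or}\qquad a<b,\quad\psi_0(a)=\xi(A),\quad\rho(B)=\varepsilon. \tag{2.3}$$

By symmetry, $F_0\in\mathcal P$ as soon as $H(x)\le F_0(x)\le G(x+\delta)+\varepsilon$ for $x\ge0$. For the tail we note that

$$r\le\xi\text{ on }[B,\infty)\quad\Longrightarrow\quad F_0\ge H\text{ on }[b,\infty). \tag{2.4}$$

Indeed, $(1-F_0)/(1-H)$ equals $1$ at $b$, and its logarithmic derivative $r(x-\delta)-r(B)$ is non-positive by (2.1).

Put $I_0=I(F_0)$, $J_0=\psi_0\circ F_0^{-1}$ and $w=\psi_0'f_0$. The even function $w$, taken right-continuous on $[0,\infty)$, is a positive constant on $[0,a)$, equals $(\xi'g)(x-\delta)$ on $[a,b)$, and vanishes from $b$ on. The next lemma is our criterion for optimality.

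**LEMMA 2.** *Suppose that a solution has $I_0<\infty$, and that $w$ is non-negative and non-increasing on $[0,\infty)$. If $F\in\mathcal P$ has an absolutely continuous density $f$, then*

$$D(F):=\int J_0'(F)f^2\,dx\ \ge\ I_0, \tag{2.5}$$

*and $D(F)=-\int J_0(F)f'\,dx$ whenever the latter integral exists. Moreover, $I(F)>I_0$ for every $F\in\mathcal P$ other than $F_0$.*

*Proof.* If $b<\infty$, then $J_0$ is Lipschitz on $[0,1]$. If $b=\infty$, then $J_0$ is locally Lipschitz on $(0,1)$, and $0<F<1$ because $\varepsilon=0$. In both cases $J_0(F)f$ is locally absolutely continuous. It is integrable, since $\int_0^1J_0^2=I_0$, so it tends to $0$ along sequences going to $\pm\infty$. Integration by parts gives the second expression for $D(F)$. The same calculation at $F_0$ gives $\int w=I_0$.

Let $T=F_0^{-1}\circ F$. On the interval $\{0<F<1\}$ we have $f=f_0(T)T'$, and hence $J_0'(F)f^2=w(T)T'^2$.

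For $0<c<w(0)$, the set $\{w>c\}$ is a bounded interval $(-t,t)$ with $t=t(c)\in[a,b]$. At $\pm t$, $F_0$ lies on the boundary of $\mathcal P$, so $T(t)\ge t$ and $T(-t)\le-t$. Thus $E_c=\{|T|<t\}$ is a subinterval of $(-t,t)$ across which $T$ rises by $2t$. Consequently

$$\int_{E_c}T'^2\ \ge\ \int_{E_c}(2T'-1)\ =\ 4t-|E_c|\ \ge\ 2t,$$

with equality throughout only if $T(x)=x$ on $(-t,t)$. Integrating over $c$,

$$D(F)=\int_0^{w(0)}\!\int_{E_c}T'^2\,dx\,dc\ \ge\ \int_0^{w(0)}2t(c)\,dc=\int w=I_0 .$$

Now let $I(F)<\infty$. Then $\int J_0(F)f'$ exists by the Cauchy–Schwarz inequality, and

$$0\le\int\Big(\frac{f'}f+J_0(F)\Big)^2f\ \le\ I(F)-2D(F)+I_0\ \le\ I(F)-I_0 .$$

If $I(F)=I_0$, then $D(F)=I_0$, so $T(x)=x$ on $(-a,a)$. Also $f'=-J_0(F)f=(f_0(T))'$ almost everywhere on $\{0<F<1\}$. Hence $f=f_0(T)$ and $T'=1$ on that interval, and $F=F_0$. ∎

We next reduce the search for a solution to one equation. For $y>0$ let

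$$\kappa(y)=\int_0^1\frac{\cos^2\alpha t}{\cos^2\alpha}\,dt,\qquad\text{where }2\alpha\tan\alpha=y,\quad 0<\alpha<\frac\pi2 .$$

The integrand increases with $\alpha$, so $\kappa$ is continuous and strictly increasing. Also $1<\kappa(y)\le\sec^2\alpha\le2+y^2$, because $\tan\alpha\le\max(1,y)$.

The values of $a$ and $\psi_0(a)$ determine $\lambda_1=2\alpha/a$ through $y=a\psi_0(a)$. Condition (i) then reads

$$\varepsilon+\bar G(A)+a\,g(A)\,\kappa\big(a\psi_0(a)\big)=\tfrac12. \tag{2.6}$$

In view of (2.3), define for $A>0$, with $a=A+\delta$ and $s=\min\{r(A),\xi(A)\}$,

$$M(A)=M_{\varepsilon,\delta}(A)=\varepsilon+\bar G(A)+a\,g(A)\,\kappa(as).$$

**LEMMA 3.** *Assume B), or C′) with $\varepsilon>0$. Then*

$$\liminf_{A\to0}M(A)\ge\tfrac12+\varepsilon+\delta g(0),\qquad\liminf_{A\to\infty}M(A)=\varepsilon .$$

*These relations also hold, under B), for $\varepsilon=\delta=0$. Outside that case, $M(A)=\frac12$ has a root.*

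*Proof.* The first relation follows from $\kappa>1$. For the second we need $ag(A)(2+a^2s^2)\to0$ along some sequence.

If $\varepsilon>0$, then $as\le ag(A)/\varepsilon$, and $\liminf ag(A)=0$ because $g$ is integrable.

If $\varepsilon=0$, then $as=a\xi(A)\to\infty$ by Lemma 1, so it suffices that $\liminf A^3\xi^2(A)g(A)=0$. Otherwise $-(\sqrt g)'=\frac12\xi\sqrt g\ge cA^{-3/2}$ for some $c>0$ and all large $A$. This gives $g(A)\ge4c^2/A$, which is impossible.

Since $M$ is continuous, the root exists. ∎

**THEOREM 1.** *Assume A) and B).*

(a) *There is exactly one solution, and its $F_0$ is the unique minimizer of $I$ over $\mathcal P$.*

(b) *There are $\varepsilon_*\in(0,\frac12)$ and a continuous function $\delta_*$, decreasing strictly from $\delta_*(0)=\infty$ to $\delta_*(\varepsilon_*)=0$, such that $a<b$ exactly when $\varepsilon<\varepsilon_*$ and $\delta<\delta_*(\varepsilon)$. The curve $\delta=\delta_*(\varepsilon)$, $0<\varepsilon\le\varepsilon_*$, is where $a=b$ and $\psi_0(a)=\xi(A)$ hold together.*

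(c) *When the solution has $a=b$, it is determined by $a=b$ and (i)–(iii) alone.*

*Proof.* Since $\rho$ is strictly decreasing, (2.1), (2.3) and (2.6) put solutions in one-to-one correspondence with roots of $M=\frac12$. One takes $B=A$ if $\rho(A)\le\varepsilon$, and $B=\rho^{-1}(\varepsilon)$ otherwise. So a solution exists. Fix any one.

*Step 1: $F_0\in\mathcal P$.* For $c\in\{0,\delta\}$ and $c<x\le a$, put

$$W_c(x)=\sqrt{f_0(x)g(x-c)}\;\big[\xi(x-c)-\psi_0(x)\big].$$

Since $2\psi_0'-\psi_0^2=\lambda_1^2$ on $(0,a)$,

$$W_c'(x)=\tfrac12\sqrt{f_0(x)g(x-c)}\;\big[\Lambda(x-c)-\lambda_1^2\big]. \tag{2.7}$$

By B), $W_c$ first rises and then falls. (Here and below either phase may be absent.) Also $W_c(a)\ge0$, by (iv) and the monotonicity of $\xi$. Hence once $W_c$ is non-negative, it stays so.

Take $c=0$. As $W_0(0^+)\ge0$, we get $\psi_0\le\xi$ on $(0,a]$. The same holds beyond $a$, because $\xi$ increases. So $f_0/g$ is non-decreasing on $(0,\infty)$, and $F_0-G$ first falls and then rises. It vanishes at $0$ and at $\infty$, so $F_0\le G$ on $[0,\infty)$. This gives the upper bound.

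Take $c=\delta$. The logarithmic derivative of $f_0/h$ is $\xi(x-\delta)-\psi_0(x)$, which is negative on $(0,\delta)$ and has the sign of $W_\delta$ on $(\delta,a)$. So on $[0,a]$ the ratio $f_0/h$ first falls and then rises, ending at $1$. Therefore $F_0-H$ first rises and then falls. It is positive at $0$ and zero at $a$, so $F_0\ge H$ on $[0,a]$. Equality holds on $[a,b]$, and (2.4) applies beyond $b$ because $\rho\le\varepsilon$ on $[B,\infty)$.

*Step 2: optimality and uniqueness.* Lemma 1 gives $I_0<\infty$ and $w\ge0$. It also shows that $w$ is non-increasing, provided that $\xi'(A)\le\psi_0'(a^-)$ when $a<b$.

Suppose this inequality fails. Since $\psi_0(a)=\xi(A)$, we have $\Lambda(A)>\lambda_1^2$ and $W_\delta(a)=0$. By (2.7) and B), $W_\delta$ increases on $(\delta,a]$, so it is non-positive. Then $f_0/h$ decreases to $1$ on $[0,a]$, and $F_0-H$ is non-decreasing there. But $F_0-H$ goes from a positive value to $0$, a contradiction.

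Thus Lemma 2 applies, and every solution gives the unique minimizer. The minimizer determines $a$, since $[0,a)$ is the largest interval starting at $0$ on which $w$ is constant. So the root $A$ is unique, which proves (a). By Lemma 3,

$$M>\tfrac12\text{ on }(0,A),\qquad M<\tfrac12\text{ on }(A,\infty). \tag{2.8}$$

*Step 3: the two forms.* Let $\bar\varepsilon=\min\{\frac12,\rho(0^+)\}$. If $\varepsilon=0$ then $b=\infty$. If $\varepsilon\ge\bar\varepsilon$ then $\rho(A)<\varepsilon$, so $a=b$ and (iv) is strict.

For $0<\varepsilon<\bar\varepsilon$ put $B_\varepsilon=\rho^{-1}(\varepsilon)$. On $(0,B_\varepsilon]$ we have $s=\xi$, so that $M_{\varepsilon,\delta}=\varepsilon+M_{0,\delta}$ there. By (2.8), the continuous function

$$\Delta(\varepsilon,\delta)=\varepsilon+M_{0,\delta}(B_\varepsilon)-\tfrac12$$

has the sign of $A-B_\varepsilon$. Hence $a<b$ exactly when $\Delta<0$, while $\Delta=0$ means that $a=b$ and $\psi_0(a)=\xi(A)$.

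Fix $\delta$. By Lemma 3, $\Delta<0$ for some small $\varepsilon$. Since $\Delta>\varepsilon+\bar G(B_\varepsilon)-\frac12$, we have $\Delta>0$ for $\varepsilon$ near $\bar\varepsilon$. If $\Delta(\varepsilon,\delta)\ge0$ and $\varepsilon'>\varepsilon$, then $B_{\varepsilon'}<B_\varepsilon\le A$, and (2.8) gives

$$\Delta(\varepsilon',\delta)>M_{\varepsilon,\delta}(B_{\varepsilon'})-\tfrac12>0 .$$

So $\Delta(\cdot,\delta)$ has a single zero $e(\delta)$, where it passes from negative to positive, and $e$ is continuous. Since $\Delta$ increases strictly to $\infty$ with $\delta$, the function $e$ decreases strictly to $0$. Now (b) holds with $\varepsilon_*=e(0)$ and $\delta_*=e^{-1}$.

For (c), suppose that some two-piece constants, with $A'$ in place of $A$, satisfy (i)–(iii) but not (iv). Then $r(A')>\xi(A')$, so $M(A')<\frac12$ by (2.6), and $A'>A$ by (2.8). But $\rho(A')>\varepsilon\ge\rho(A)$ gives $A'<A$. ∎

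**THEOREM 2.** *Assume A) and C′), and let $\max\{\frac14,\,G(\bar A)-\frac12\}\le\varepsilon<\frac12$. For every $\delta\ge0$, conditions (i)–(iii) determine the constants. These satisfy $a=b$ and (iv), and $F_0$ is the unique minimizer of $I$ over $\mathcal P$.*

*Proof.* Any constants satisfying (2.6) have $\varepsilon+\bar G(A)+Ag(A)<\frac12$. Hence

$$G(A)>\tfrac12+\varepsilon,\qquad A>\bar A,\qquad Ag(A)<\tfrac12-\varepsilon\le\varepsilon .$$

By C′), $tg(t)$ is non-increasing for $t\ge\bar A$. Therefore

$$r(t)<g(t)/\varepsilon<1/t\le\xi(t)\qquad(t\ge A). \tag{2.9}$$

So (i)–(iii) force $a=b$ and (iv), and solutions correspond to the roots of $M=\frac12$. Lemma 3 supplies one.

For the upper bound, on $[0,a]$ we have $F_0\le H(a)<1-\varepsilon\le\frac12+\varepsilon\le G(x+\delta)+\varepsilon$. For $x\ge a$ we have $G(x+\delta)+\varepsilon>\frac12+2\varepsilon\ge1$.

For the lower bound, on $[0,\bar A+\delta]$ we have $H\le\frac12\le F_0$. On $[\bar A+\delta,a]$, (2.9) gives

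$$\psi_0(x)\le r(A)<1/A\le1/(x-\delta)\le\xi(x-\delta).$$

So on this interval $f_0/h$ rises to $1$, and $F_0-H$ falls to $0$. Beyond $a$, use (2.4) and (2.9).

Thus $F_0\in\mathcal P$. Here $\psi_0$ is bounded and $w$ is a multiple of the indicator of $(-a,a)$, so Lemma 2 applies. As before, the minimizer determines the constants. ∎

**Remarks.**

1. Theorem 1 contains Theorem 1 and Corollary 1 of CW, and their Theorem 2 under B). Theorem 2 contains their Theorem 2 under C).

2. For Student's $t$ distributions $\bar A=1$, so for the Cauchy law Theorem 2 applies when $\varepsilon\ge\frac14$. The bound is not claimed to be sharp.

## 3. MINIMAX PROPERTIES OF THE EFFICIENT ESTIMATORS

The M-, R- and L-estimators efficient at $F_0$ have scores $\psi_0$, $J_0$ and $m_0=\psi_0'(F_0^{-1})/I_0$. The minimax property of the first is Huber's (1964) general theorem and is not used below. For the other two we work, as CW do, with the standard expressions for the asymptotic variance. Conditions for asymptotic normality can be found in Huber (1981, Chapter 3).

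For the R-estimator, at $F$ with an absolutely continuous density,

$$V(J_0,F)=\frac{\int J_0^2(F)f\,dx}{\big[\int J_0(F)f'\,dx\big]^2}.$$

**THEOREM 3.** *Under the hypotheses of Theorem 1 or of Theorem 2,*

$$V(J_0,F)\le1/I_0=V(J_0,F_0)$$

*for every $F\in\mathcal P$ at which $V(J_0,F)$ is defined. Thus the R-estimator has the minimax property.*

*Proof.* The hypotheses of Lemma 2 were verified in Section 2. The numerator is at most $\int_0^1J_0^2=I_0$, and by (2.5) the denominator is at least $I_0^2$. Both bounds are attained at $F_0$. ∎

For the L-estimator at a continuous $F$, the influence curve evaluated at $F^{-1}(u)$ differs by a constant from $\int_{1/2}^um_0\,dF^{-1}$. So, with $U$ uniform on $(0,1)$,

$$V(m_0,F)=\operatorname{Var}\int_{1/2}^Um_0\,dF^{-1}.$$

**THEOREM 4.** *Under the hypotheses of Theorem 1 or of Theorem 2, there is a symmetric $F\in\mathcal P$ with*

$$V(m_0,F)>1/I_0=V(m_0,F_0).$$

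*Thus the L-estimator does not have the minimax property.*

*Proof.* Since $H(0)<\frac12$, we can choose $\eta\in(0,a)$ with $H(\eta)<F_0(-\eta)$. Take a smooth odd function $\phi\not\equiv0$, supported in $(-\eta,\eta)$, with $|\phi'|<1$. Let $X\sim F_0$, and let $F_\pm$ be the law of $X\pm\phi(X)$.

These laws are symmetric and agree with $F_0$ outside $(-\eta,\eta)$. Inside that interval, $F_\pm\ge F_0(-\eta)>H$, and the upper bound follows by symmetry. So $F_\pm\in\mathcal P$.

Put $\chi(x)=\int_0^x\psi_0'\phi'$. Since $F_\pm^{-1}=F_0^{-1}\pm\phi(F_0^{-1})$, taking $U=F_0(X)$ gives

$$I_0^2\,V(m_0,F_\pm)=\operatorname{Var}[\psi_0(X)\pm\chi(X)].$$

The same calculation with $\phi=0$ gives $V(m_0,F_0)=1/I_0$. By the parallelogram law,

$$\tfrac12\big[V(m_0,F_+)+V(m_0,F_-)\big]=\frac1{I_0}+\frac{\operatorname{Var}\chi(X)}{I_0^2}.$$

The bounded function $\chi$ is not constant, because $\psi_0'>0$ on $(-a,a)$. Hence one of $F_+$ and $F_-$ has the required property. ∎
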